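# Neural Networks and Sparse Trigonometric Approximation: An Inverse Theorem on the Cube without Bounds on the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** Trigonometric approximants can be converted into networks with one hidden layer. We prove a converse for the uniform measure on $[-\pi,\pi]^m$. Let $1\le q\le 2\le p\le\infty$, $q<p$, and $\|f\|_q\le1$. Let $F$ be a network with $N$ hidden neurons, arbitrary weights, arbitrary locally integrable activations, and $\|F\|_p\le 1$. Then some trigonometric sum $T$ with real frequencies satisfies $\|f-T\|_q\le\|f-F\|_q+2E_n(f)_q+\varepsilon$, where $E_n$ is the error of best trigonometric approximation of degree $n$. The number of terms and the Barron norm of $T$ are at most $(Nmn/\varepsilon)^{C\log(mn/\varepsilon)}$, with $C=C(p,q)$. Under these norm conditions, neither large weights nor the choice of activation saves more than a quasi-polynomial amount of width in approximating bounded Lipschitz functions. The case $p=q=2$ is not covered.

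**Key words** Barron norm, best trigonometric approximation, inverse theorem, neural networks, ridge functions.

## 1 Introduction

A network with $m$ inputs and one hidden layer computes a function

$$F(x)=c_0+\sum_{i=1}^N c_i\,\phi(w_i\cdot x+b_i),\qquad x\in\mathbb R^m. \tag{1}$$

Many estimates for such networks pass through trigonometric functions. Suzuki [1] approximates each harmonic by a block of piecewise linear or sigmoidal neurons. Wang and Xu [2] apply this construction to a polynomial of best approximation and bound the error of the network by $2E_n(f)$. Barron [3] shows that the width need not grow exponentially with $m$ when the Fourier transform of $f$ has a moderate first moment.

These are direct theorems. The relation between width, accuracy and properties of the target that is sought in [2] also requires a converse. If a small network approximates $f$, must a small trigonometric sum do so too?

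The difficulty is cancellation. Neurons with nearly equal inner weights and very large outer weights form divided differences of high order, and their sum need not resemble any of them. Mhaskar's optimal construction [4] uses this effect.

Earlier work deals with cancellation in several ways.

- The lower bounds of Maiorov and Meir [5] allow all weights, but concern the worst function of a class.
- The inverse theorem of E, Ma and Wu [6] and the lower bounds of Daniely [7] and of Petrova and Wojtaszczyk [8] assume bounds on the weights.
- Eldan and Shamir [9] and Venturi et al. [10] obtain lower bounds with arbitrary weights for special targets and heavy-tailed measures. The recent preprint [11] studies depth separation against arbitrary ridge functions on the uniform cube.
- Vardi and Shamir [12] reduce the weights of general ReLU networks, but increase the depth.

We know of no published theorem that reduces the weights of a general network in high dimension at less than exponential cost and keeps one hidden layer.

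We prove such a theorem for the $L^p$ norms used in [2], with a quasi-polynomial loss. If the given network is controlled in $L^2$, the conclusion holds in $L^q$ for $q<2$. If it is controlled in $L^p$ for some $p>2$, the conclusion holds in $L^2$. The smoothness of the target enters only through $E_n(f)$, and nothing is assumed about the size of the network outside the cube.

Section 2 states the results. Section 3 contains five lemmas, and Section 4 completes the proofs. Examples are given in Section 5 and open questions in Section 6.

## 2 Notations and Main Results

Let $Q=[-\pi,\pi]^m$. Functions are complex valued unless stated otherwise. The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to the uniform probability measure on $Q$. Vector norms are written $|\cdot|_p$. Put $e_\xi(x)=e^{i\xi\cdot x}$, and let $E_n(f)_q$ be the $L^q$ distance from $f$ to $\operatorname{span}\{e_k:k\in\mathbb Z^m,\ |k|_1\le n\}$.

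Let $\mathcal R_N$ be the set of functions $\sum_{i=1}^N g_i(w_i\cdot x)$ with $|w_i|_2=1$ and $g_i$ locally integrable on $\mathbb R$. It contains all networks (1) with locally integrable $\phi$, even if each neuron has its own activation.

For a *trigonometric sum* $T=\sum_l a_le_{\xi_l}$ with $\xi_l\in\mathbb R^m$, the Barron norm is

$$B(T)=\sum_l|a_l|(1+|\xi_l|_1).$$

A function has *order at most $t$* if it is a sum of $L^2$ functions that each depend on at most $t$ coordinates. The letters $c,C$ denote positive constants that may change from line to line.

**Theorem 1** *Let $1\le q\le2\le p\le\infty$ and $q<p$. There is $C=C(p,q)$ with the following property. Let $m,n,N\ge1$, $0<\varepsilon\le1/2$, and put*

$$X=Nmn/\varepsilon,\qquad K=X^{C\log(mn/\varepsilon)}.$$

*If $\|f\|_q\le1$, $F\in\mathcal R_N$ and $\|F\|_p\le1$, then there is a trigonometric sum $T$ with at most $K$ terms and $B(T)\le K$ such that*

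$$\|f-T\|_q\le\|f-F\|_q+2E_n(f)_q+\varepsilon. \tag{2}$$

The bounds become polynomial if the plane waves may carry amplitudes of low order.

**Theorem 2** *Under the assumptions of Theorem 1, inequality (2) also holds for a function $T=\sum_l e_{\xi_l}G_l$ with at most $X^C$ terms, where each $G_l$ has order at most $C\log X$ and $\sum_l\|G_l\|_2\le X^C$.*

**Corollary 1** *Let $\phi$ be real, bounded and measurable, with $\int_{\mathbb R}|\phi-\mathbf 1_{(0,\infty)}|<\infty$. Under the assumptions of Theorem 1, with $f$ real, inequality (2) holds for a network $T$ of the form (1) whose width, weights and biases are bounded in absolute value by $K$. Here $C=C(p,q,\phi)$.*

Both kinds of neuron in [1, 2] are admissible. Since a ramp is a difference of two ReLU functions, the corollary also holds for ReLU networks.

**Corollary 2** *Let $A\ge1$ and $m\ge2$. Suppose that $|f|\le1$, that $f$ has Lipschitz constant at most $m^A$ on $Q$, and that $\|f\|_2\ge m^{-A}$. Put $\delta=\sup_{\xi\in\mathbb R^m}|\langle f,e_\xi\rangle|$. If $F\in\mathcal R_N$ and $\|f-F\|_2\le\frac12\|f\|_2^2$, then*

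$$N\ge m^{-C}\,\delta^{-c/\log m},$$

*where $c,C$ depend only on $A$.*

**Remark 1** The target need not be periodic. If $|f|\le1$ and $f$ is $L$-Lipschitz on $Q$ with $L\ge1$, then

$$E_n(f)_2\le CmL\,n^{-1/2}. \tag{3}$$

Indeed, a shift by $s$ in one coordinate, $|s|\le1$, changes the periodic extension of $f$ by at most $2L^2|s|$ in squared $L^2$ norm. Averaging over $|s|\le2m/n$ shows that the frequencies with $|k_j|>n/m$ carry squared norm at most $CL^2m/n$. Summing over $j$ gives (3). The case $n<2m$ is trivial.

**Remark 2** By scaling, bounds $\|f\|_q,\|F\|_p\le M$ with $M\ge1$ only replace $\varepsilon$ by $\varepsilon/M$ in $K$. This gives a converse of Barron's theorem. Call a quantity quasi-polynomial if it is at most $\exp((\log m)^{O(1)})$. For real functions $|f_m|\le1$ with polynomial Lipschitz constants, the following are equivalent, each being required for every fixed $\varepsilon>0$:

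i) $f_m$ is within $\varepsilon$ in $L^1$ of a ridge sum of quasi-polynomial width and $L^2$ norm;

ii) $f_m$ is within $\varepsilon$ in $L^1$ of a trigonometric sum of quasi-polynomial Barron norm;

iii) $f_m$ is within $\varepsilon$ in $L^1$ of a logistic network of quasi-polynomial width and weights.

The same holds with $L^2$ errors if i) bounds the $L^4$ norm.

## 3 Lemmas

The constants in Lemmas 1–4 are absolute. An *invariant space* is a finite-dimensional space of continuous functions on $\mathbb R^m$ that is closed under translations. Its elements are exponential polynomials, so they are determined by their values on $Q$.

Put $b(s)=\exp(1-1/(1-s^2))$ for $|s|<1$ and $b(s)=0$ otherwise. Then $|b^{(l)}|\le(Cl)^{2l}$ for $l\ge1$. For $0<\tau\le1/(8m)$, let $\kappa$ be the probability density proportional to $\prod_jb(x_j/\pi\tau)$, and define

$$Sf(x)=(f*\kappa)((1-4\tau)x),\qquad x\in Q.$$

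This uses only values of $f$ on $Q$. On every $L^p(Q)$,

$$\|S\|\le(1-4\tau)^{-m}\le1+8m\tau\le2. \tag{4}$$

**Lemma 1** *If $F\in\mathcal R_N$ and $\|F\|_1\le1$, there are an invariant space $V$ of dimension at most $(N/\tau)^C$ and $G\in V$ such that $|SF-G|\le\tau$ on $Q$.*

*Proof* Put $Z=N/\tau$ and $r=2N+m$. The function $H=F*\kappa$ has the form $\sum_ig_i(w_i\cdot x)$ with new, smooth profiles $g_i$. Its derivatives of order $r$ are bounded by $Z^{Cr}$ on $(1-\tau)Q$. We have no bound on the individual $g_i$.

*A partition of the directions.* Let $\gamma=\tau/(4Nm)$ and

$$\beta_j(u)=b\Big(\gamma^{-2}\Big(1-\frac{(u\cdot w_j)^2}{|u|_2^2}\Big)\Big),\qquad \chi_j=\beta_j\prod_{l<j}(1-\beta_l),\qquad 1\le j\le N.$$

These functions are even and homogeneous of degree zero, and $\sum_j\chi_j(w_i)=1$ for every $i$. By the formulas of Leibniz and Faà di Bruno, their derivatives of order less than $N$ are bounded by $Z^{CN}$ on $\{|u|_2\ge m^{-1/2}\}$.

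Fix $j$. Choose $v\in\mathbb R^m$ at random, with the signs of $w_j$ and with independent absolute values uniform on $[1-\tau,1]$. For each $i$, the probability that $|w_i\cdot v|<\gamma$ is at most $2\gamma\sqrt m/\tau\le1/(2N)$. We can therefore fix $v$ with $|w_i\cdot v|\ge\gamma$ for all $i$. Put $u_i=w_i/(w_i\cdot v)$, and rescale the profiles so that $H(x)=\sum_i\tilde g_i(u_i\cdot x)$. Then $u_i\cdot v=1$ and $|u_i|_1\le Z^C$.

Let $I=[-(1-\tau)\pi,(1-\tau)\pi]$. If $\chi_j(w_i)\ne0$, then one of $\pm w_i$ is within $\tau$ of $w_j$ in the norm $|\cdot|_1$. Hence $|u_i|_1\le(1+\tau)/(1-2\tau)$, and

$$u_i\cdot x\in I\quad\text{whenever }\chi_j(w_i)\ne0\text{ and }x\in(1-4\tau)Q. \tag{5}$$

*An estimate that survives cancellation.* For $t\in I$ and every multi-index $\alpha$ with $|\alpha|<N$,

$$\Big|\sum_iu_i^\alpha\,\tilde g_i^{(r)}(t)\Big|=\big|\partial^\alpha(v\cdot\nabla)^{r-|\alpha|}H(tv)\big|\le Z^{Cr}.$$

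We use Kergin interpolation [13] in the form given in [14]. For $\chi$ of class $C^{N-1}$, the polynomial

$$\sum_{l=0}^{N-1}\int_{\Delta_l}D^l\chi\Big(\sum_{a=0}^ls_au_{a+1}\Big)[u-u_1,\dots,u-u_l]\,ds$$

in $u$ agrees with $\chi$ at $u_1,\dots,u_N$. Here $\Delta_l$ is the standard simplex, of volume $1/l!$. Suppose that the derivatives of $\chi$ of order less than $N$ are bounded by $M$ on the convex hull of the $u_i$. Then the absolute values of the coefficients of this polynomial sum to at most $Z^{CN}M$. Consequently

$$\Big|\sum_i\chi(u_i)\,\tilde g_i^{(r)}(t)\Big|\le Z^{Cr}M,\qquad t\in I, \tag{6}$$

however close together the $u_i$ are.

*Truncation.* For an integer $R\ge1$ put

$$\Psi(s)=\frac1{2\pi}\sum_{|\nu|>R}(i\nu)^{-r}e^{i\nu s}.$$

Its derivatives of order less than $N$ are bounded by $R^{N-r}\le R^{-r/2}$. On $I$, the $r$-th derivative of

$$p_i(s)=\tilde g_i(s)-\int_I\Psi(s-t)\,\tilde g_i^{(r)}(t)\,dt$$

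is a trigonometric polynomial of degree at most $R$. So on $I$ the function $p_i$ is the sum of such a polynomial and an algebraic polynomial of degree at most $r$. Extend it to $\mathbb R$ in this form. By (5), for $x\in(1-4\tau)Q$,

$$\sum_i\chi_j(w_i)(\tilde g_i-p_i)(u_i\cdot x)=\int_I\sum_i\chi_j(u_i)\Psi(u_i\cdot x-t)\,\tilde g_i^{(r)}(t)\,dt.$$

The convex hull of the $u_i$ lies in the hyperplane $u\cdot v=1$, where $|u|_2\ge m^{-1/2}$. So (6), applied to $\chi(u)=\chi_j(u)\Psi(u\cdot x-t)$, bounds the right side by $Z^{Cr}R^{-r/2}$. This is at most $\tau/N$ once $R$ exceeds a large fixed power of $Z$.

Now sum over $j$ and replace $x$ by $(1-4\tau)x$. The resulting approximant lies in an invariant space of dimension at most $N^2(2R+r+1)$. ∎

We record two properties of an invariant space $V$ of dimension at most $d$.

- For $G\in V$, the kernel $G(y+z)$ has rank at most $d$, whatever sets $y$ and $z$ range over.
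- For $A\subset\{1,\dots,m\}$, fixing the coordinates outside $A$ gives an invariant space $V_A$ of dimension at most $d$, which does not depend on the fixed values. Thus $V\subset V_A\otimes V_{A^c}$.

Regard $L^2(Q)$ as the tensor product of $m$ copies of $L^2[-\pi,\pi]$. On functions of two points $x,x'$, let $\Sigma_j$ exchange $x_j$ and $x'_j$, and let $\Pi_j^\pm=(\mathrm{Id}\pm\Sigma_j)/2$. These are commuting orthogonal projections. For a unit vector $\psi$ in the variables $x_A$, put

$$\Gamma(\psi)=\Big\langle\prod_{j\in A}(\Pi_j^++2\Pi_j^-)\,\psi\otimes\psi,\ \psi\otimes\psi\Big\rangle.$$

This equals 1 if $\psi$ is a product of functions of one variable. The projections $\Pi_j^+$, and the identity behind (7) below, come from the product test of Harrow and Montanaro [15]. Contracting some variables to bring the others close to a product is an idea familiar from quantum de Finetti theorems [16].

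For a partition $\{1,\dots,m\}=A\cup B$ and a function $u$ of $x_A$, write $G_u(x_B)=\int G(x_A,x_B)\overline{u(x_A)}\,dx_A$, with normalized measure. Contraction with a function of $x_B$ is written in the same way.

**Lemma 2** *Let $V$ be an invariant space of dimension at most $d$. Suppose that $G\in V$, $\|G\|_2=1$, $\|h\|_2\le1$ and $|\langle G,h\rangle|\ge\eta>0$. There are a partition $A\cup B$ and unit vectors $\psi_A\in V_A$, $\psi_B\in V_B$ such that, with $M=(2d/\eta)^C$,*

$$\Gamma(\psi_A),\ \Gamma(\psi_B)\le M,\qquad \|G_{\psi_A}\|_2,\ \|G_{\psi_B}\|_2,\ |\langle\psi_A\otimes\psi_B,h\rangle|\ge1/M.$$

*Proof* We allow $A$ or $B$ to be empty. Put

$$W_A=\Big\langle\prod_{j\in A}(\Pi_j^++2\Pi_j^-)\prod_{j\notin A}\Pi_j^+\ G\otimes G,\ G\otimes G\Big\rangle\ge0.$$

The mean of $\Pi_j^++2\Pi_j^-$ and $\Pi_j^+$ is the identity, so the mean of $W_A$ over all $A$ is 1. Fix a partition with $W_A+W_B\le2$. Take a singular value decomposition $G=\sum_a\sigma_au_a\otimes v_a$ in which the $u_a$ form an orthonormal basis of $V_A$. Some $\sigma_a$ may vanish.

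For $j\in B$, let $z_j$ be independent isotropic complex Gaussian vectors in $V_{\{j\}}$. By Wick's formula they can be scaled so that $\mathbb E(z_jz_j^*)^{\otimes2}=\Pi_j^+$ on $V_{\{j\}}\otimes V_{\{j\}}$. Put $z=\bigotimes_{j\in B}z_j$, and define a measure on the unit sphere of $V_A$ by

$$\mu(E)=\mathbb E\big[\|G_z\|_2^4\,\mathbf 1_E(G_z/\|G_z\|_2)\big].$$

Its mass is at most 1, and $\int\Gamma\,d\mu=W_A\le2$. For any $L^2$ function $u$ of $x_A$,

$$\int|\langle\psi,u\rangle|^4d\mu(\psi)=\Big\langle\prod_{j\in B}\Pi_j^+\,G_u\otimes G_u,\ G_u\otimes G_u\Big\rangle.$$

Expanding the product shows that this is the mean, over $U\subset B$, of the sum of the fourth powers of the singular values of the kernel $G_u(x_U,x_{B\setminus U})$. Each such kernel has rank at most $d$. Therefore

$$d^{-1}\|G_u\|_2^4\le\int|\langle\psi,u\rangle|^4d\mu(\psi)\le\|G_u\|_2^4. \tag{7}$$

We claim that if $\|u\|_2\le1$ and $\|G_u\|_2\ge\delta>0$, then some unit vector $\psi\in V_A$ satisfies

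$$\Gamma(\psi)\le8d/\delta^4,\qquad\|G_\psi\|_2\ge\delta/(2d^2),\qquad|\langle\psi,u\rangle|\ge\delta/(2d). \tag{8}$$

The first condition fails on a set of measure at most $\delta^4/(4d)$. Put $\beta=\delta/(2d^2)$. If $\|G_\psi\|_2<\beta$, choose $a$ with $|\langle\psi,u_a\rangle|\ge d^{-1/2}$; then $\sigma_a\le\beta\sqrt d$. The upper bound in (7), applied to these $u_a$, shows that the second condition fails on a set of measure at most $d^5\beta^4\le\delta^4/(4d)$. By the lower bound in (7), the integral of $|\langle\psi,u\rangle|^4$ over the remaining set is at least $\delta^4/(2d)$. This proves the claim. It also holds with $A$ and $B$ exchanged.

Choose $a$ with $\sigma_a|\langle u_a\otimes v_a,h\rangle|\ge\eta/d=:\delta$. In particular $\sigma_a\ge\delta$. The function $u=h_{v_a}$ satisfies $\|u\|_2\le1$ and $\|G_u\|_2\ge\delta$. So (8) gives $\psi_A$ with $|\langle\psi_A\otimes v_a,h\rangle|\ge\delta/(2d)$. Next, $v=h_{\psi_A}$ satisfies $\|v\|_2\le1$ and

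$$\|G_v\|_2\ge\sigma_a|\langle v_a,v\rangle|\ge\delta^2/(2d).$$

Applying the claim to $v$ gives $\psi_B$. ∎

The next lemma concerns one variable, with measure $dx/2\pi$. For an interval $J\subset[-\pi,\pi]$ of length $2t$ with left half $J'$, put

$$\vartheta_J(\omega)=\min_{|\alpha|^2+|\beta|^2=1}\|\alpha\omega+\beta\omega(\cdot+t)\|_{L^2(J')},\qquad\vartheta(\omega)=\max_J\vartheta_J(\omega).$$

Thus $\vartheta_J(\omega)$ is the smaller singular value of the kernel $\omega(y+z)$ on $\{0,t\}\times J'$. The functional $\vartheta$ is 1-Lipschitz on $L^2$ and is unchanged when $\omega$ is multiplied by $e_\xi$.

**Lemma 3** *For every $\omega\in L^2[-\pi,\pi]$ there are $\xi\in\mathbb R$ and $\zeta\in\mathbb C$ with $|\zeta|=1$ such that*

$$\|\omega-\zeta e_\xi\|_2\le C\big(\||\omega|-1\|_2+\vartheta(\omega)\big).$$

*Proof* Replacing $\omega$ by $\omega/|\omega|$, with value 1 at its zeros, we may assume $|\omega|=1$. Put $\eta=\vartheta(\omega)$, which we may assume small. If $t\ge\pi/2$, the minimizing pair satisfies $\big||\alpha|-|\beta|\big|\le C\eta$. Hence

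$$\|\omega(\cdot+t)-\zeta_J\omega\|_{L^2(J')}\le C\eta\quad\text{for some }|\zeta_J|=1. \tag{9}$$

First take $J=[-\pi,\pi]$. After multiplying $\omega$ by some $e_\xi$ we have $\zeta_J=1$. A change of $\omega$ by $C\eta$ in norm then makes it $\pi$-periodic, with $|\omega|=1$ and $\vartheta(\omega)\le C\eta$.

For $t\in[\pi/2,2\pi/3]$, apply (9) to $J'=[s,s+t]$ with $s=-\pi,-3\pi/4,-\pi/2$. These intervals cover a period. Consecutive ones overlap in length at least $\pi/4$, so the three constants differ by at most $C\eta$. Thus $\|\omega(\cdot+t)-\zeta_t\omega\|_2\le C\eta$ for some $|\zeta_t|=1$. Every real number is congruent modulo $\pi$ to a sum of six such $t$, so this estimate holds for all $t$. It follows that

$$\max_k|\hat\omega(k)|^2\ge\sum_k|\hat\omega(k)|^4=\frac1{2\pi}\int_{-\pi}^{\pi}|\langle\omega(\cdot+t),\omega\rangle|^2dt\ge1-C\eta^2.$$

This proves the lemma. ∎

For each $\xi\in\mathbb R^m$, the functions $e_{\xi+k}$, $k\in\mathbb Z^m$, form an orthonormal basis of $L^2(Q)$. Let $|k|_0$ be the number of nonzero coordinates of $k$, and put

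$$[g]_\xi^2=\sum_k(17/16)^{|k|_0}|\langle g,e_{\xi+k}\rangle|^2.$$

**Lemma 4** *Let $M\ge2$, and let $\psi$ be a unit vector in an invariant space $V$ of dimension at most $M$, in any number of variables. If $\Gamma(\psi)\le M$ and $\|\psi\|_1\ge1/M$, then $[\psi]_\xi\le M^C$ for some $\xi$.*

*Proof* Write $\langle Y\rangle=\langle Y\psi,\psi\rangle$ for an operator $Y$.

*Step 1: concentration near a product.* Let $\rho_j$ be the positive operator of trace 1 on $L^2[-\pi,\pi]$ obtained by tracing $\psi\psi^*$ over all variables except $x_j$. Let $\lambda_j$ be its largest eigenvalue, $\omega_j$ a corresponding unit eigenvector, and $P_j$ the projection onto $\omega_j$. Put

$$D_j(a)=P_j+a(\mathrm{Id}-P_j),\qquad D(a)=\bigotimes_jD_j(a).$$

We have $\|\Pi_j^-(\psi\otimes\psi)\|_2^2=(1-\operatorname{tr}\rho_j^2)/2\ge(1-\lambda_j)/2$. The operator defining $\Gamma$ is $2^{\sum_j\Pi_j^-}$, so Jensen's inequality gives $\sum_j(1-\lambda_j)\le2\log_2M$. A second application of Jensen's inequality gives

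$$\langle D(1/2)\rangle\ge2^{-\sum_j(1-\lambda_j)}\ge M^{-2}. \tag{10}$$

Next,

$$D_j(5/4)\otimes D_j(1/2)\le\Pi_j^++2\Pi_j^-.$$

Indeed, the left side is 1 on $\omega_j\otimes\omega_j$ and $5/8$ on $\omega_j^\perp\otimes\omega_j^\perp$. On the span of $u\otimes\omega_j$ and $\omega_j\otimes u$, with $u\perp\omega_j$, the right side minus the left has the positive semidefinite matrix $\begin{pmatrix}1/4&-1/2\\-1/2&1\end{pmatrix}$. These subspaces are invariant under both sides and span the whole space.

Taking tensor products yields $\langle D(5/4)\rangle\langle D(1/2)\rangle\le\Gamma(\psi)$. Hence $\langle D(5/4)\rangle\le M^3$.

Let $Y_j$ be self-adjoint on $L^2[-\pi,\pi]$ with $\|Y_j\|\le1/16$. Put $s_j=\|Y_j\omega_j\|_2$ and $\theta_j=1+\langle Y_j\omega_j,\omega_j\rangle+10s_j^2\ge15/16$. At a vector $\alpha\omega_j+u$ with $u\perp\omega_j$, the quadratic form of $\theta_jD_j(5/4)-\mathrm{Id}-Y_j$ is at least

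$$10s_j^2|\alpha|^2-2s_j|\alpha|\,\|u\|_2+\tfrac7{64}\|u\|_2^2\ge0.$$

Therefore

$$\Big\langle\bigotimes_j(\mathrm{Id}+Y_j)\Big\rangle\le M^3\exp\sum_j\big(\langle Y_j\omega_j,\omega_j\rangle+10\|Y_j\omega_j\|_2^2\big). \tag{11}$$

*Step 2: the factors have modulus close to 1.* Let $Y_j$ be multiplication by

$$y_j=\frac1{20}\,\frac{1-|\omega_j|}{1+|\omega_j|}.$$

Use the Cauchy–Schwarz inequality, (11), and $(1+y_j)^{-1}\le1-y_j+2y_j^2$. This gives

$$\begin{aligned}M^{-2}\le\|\psi\|_1^2&\le\Big\langle\bigotimes_j(\mathrm{Id}+Y_j)\Big\rangle\prod_j\int(1+y_j)^{-1}\\&\le M^3\exp\sum_j\int\big(y_j(|\omega_j|^2-1)+10y_j^2(1+|\omega_j|^2)\big)\\&\le M^3\exp\Big(-\frac1{40}\sum_j\||\omega_j|-1\|_2^2\Big).\end{aligned}$$

So $\sum_j\||\omega_j|-1\|_2^2\le200\log M$.

*Step 3: the factors have small $\vartheta$.* Let $J_j$, of length $2t_j$, attain $\vartheta_j=\vartheta(\omega_j)$. For a set $A$ of coordinates put $\Omega_A=\bigotimes_{j\in A}\omega_j$. We show that

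$$|\langle G,\Omega_A\rangle|^2\le M\|G\|_2^2\prod_{j\in A}(1-\vartheta_j^2),\qquad G\in V_A. \tag{12}$$

Divide the cube of the variables $x_A$ into cells according to the set $U=\{j\in A:x_j\in J_j\}$. On a cell write $x_A=y+z$. For $j\in U$ take $y_j\in\{0,t_j\}$ and $z_j\in J_j'$, and for $j\notin U$ take $y_j=0$. As a kernel in $(y,z)$, with counting measure in $y$, the function $G$ has rank at most $M$. The squared operator norm of the kernel of $\Omega_A$ is

$$n_U=\prod_{j\in U}\big(\|\omega_j\|_{L^2(J_j)}^2-\vartheta_j^2\big)\prod_{j\in A\setminus U}\big(1-\|\omega_j\|_{L^2(J_j)}^2\big).$$

The cell therefore contributes at most $\sqrt{Mn_U}\,\|G\|_{L^2(\text{cell})}$ to the inner product. Since $\sum_Un_U=\prod_{j\in A}(1-\vartheta_j^2)$, the Cauchy–Schwarz inequality gives (12).

Apply (12) to the sections of $\psi$ and integrate over the other variables. We get

$$\Big\langle\prod_{j\in A}P_j\Big\rangle\le M\prod_{j\in A}(1-\vartheta_j^2).$$

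The mean of $\prod_{j\in A}P_j$ over all $A$ is $D(1/2)$. By (10), $M^{-2}\le M\prod_j(1-\vartheta_j^2/2)$, and so $\sum_j\vartheta_j^2\le6\log M$.

*Step 4: conclusion.* Steps 2 and 3 and Lemma 3 give $\xi_j,\zeta_j$ with

$$\sum_j\|\omega_j-\zeta_je_{\xi_j}\|_2^2\le C\log M.$$

Let $16Y_j$ be the projection onto the orthogonal complement of $e_{\xi_j}$. Then the left side of (11) is $[\psi]_\xi^2$, and the right side is at most $M^C$. ∎

Let $\mathcal D$ be the set of all $g\in L^2(Q)$ such that $[g]_\xi\le1$ for some $\xi$. We pass from correlation to approximation by the Hahn–Banach theorem, as in [17].

**Lemma 5** *Let $p,q$ be as in Theorem 1 and $0<\eta<1$. If $G$ lies in an invariant space of dimension at most $d$ and $\|G\|_p\le1$, then the $L^q$ distance from $G$ to $K_0\operatorname{conv}\mathcal D$ is less than $\eta$, where $K_0=(2d/\eta)^{C(p,q)}$.*

*Proof* Suppose not, and let $p',q'$ be the conjugate exponents. There is $h$ with $\|h\|_{q'}=1$ and

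$$1\ge\operatorname{Re}\langle G,h\rangle\ge\eta+K_0\sup_{g\in\mathcal D}|\langle g,h\rangle|. \tag{13}$$

In particular $\|h\|_2\le1$ and $\eta\le\|G\|_2\le1$. Apply Lemma 2 to $\tilde G=G/\|G\|_2$, and let $\psi$ be either $\psi_A$ or $\psi_B$.

If $q<2$, then $\|\psi_A\|_q\|\psi_B\|_q\ge1/M$ by Hölder's inequality, and both factors are at most 1. So $\|\psi\|_q\ge1/M$.

If $q=2$, then $p>2$, and $1/M\le\|\tilde G_\psi\|_2\le\|\tilde G\|_p\|\psi\|_{p'}$. So $\|\psi\|_{p'}\ge\eta/M$.

In both cases $\|\psi\|_s\ge\eta/M$ for some $s=s(p,q)<2$. Since $\|\psi\|_2=1$, interpolation gives $\|\psi\|_s\le\|\psi\|_1^{2/s-1}$. Hence $\|\psi\|_1\ge(\eta/2d)^C$.

Lemma 4 now applies to both factors. It gives $\xi$ with $[\psi_A\otimes\psi_B]_\xi\le(2d/\eta)^C$. The supremum in (13) is therefore at least $(\eta/2d)^C$. This contradicts (13) if the exponent in $K_0$ is large enough. ∎

## 4 Proofs of the Main Results

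We use Maurey's lemma [3]: if $g$ is the mean of a random element of $L^2$ of norm at most $M$, then some average of $k$ of its values is within $M/\sqrt k$ of $g$. Since $q\le2$, the same error bound holds in $L^q$.

*Proof of Theorem 2* Take $\tau=c\varepsilon/(mn)$ with $c$ a small absolute constant. Let $t_n$ be a trigonometric polynomial of best approximation to $f$ in $L^q$, so that $\|t_n\|_q\le2$. The operator $S$ moves each coordinate of the argument by at most $5\pi\tau$. Integrating along the displacement and using Bernstein's inequality $\|\partial_jt_n\|_q\le n\|t_n\|_q$, we obtain $\|t_n-St_n\|_q\le Cmn\tau$. With (4), it follows for $j=1,2$ that

$$\begin{aligned}\|f-S^jF\|_q&\le\|f-t_n\|_q+\|t_n-S^jt_n\|_q+\|S^j\|\,\|t_n-F\|_q\\&\le\|f-F\|_q+2E_n(f)_q+\varepsilon/2.\end{aligned} \tag{14}$$

Lemma 1 gives $G$ in an invariant space of dimension at most $X^C$, with $\|SF-G\|_\infty\le\tau$ and $\|G\|_p\le3$. Apply Lemma 5 to $G/3$ with $\eta=\varepsilon/100$. Then $SF$ is within $\varepsilon/16$ in $L^q$ of a finite combination of elements of $\mathcal D$ whose coefficients have absolute sum at most $X^C$.

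If $[g]_\xi\le1$, deleting the terms with $|k|_0>t$ from the expansion of $g$ changes it by at most $(16/17)^{t/2}$ in $L^2$. For a suitable integer $1\le t\le C\log X$ we therefore obtain

$$\|SF-G^*\|_q\le\varepsilon/8,\qquad G^*=\sum_la_lg_l,\qquad\sum_l|a_l|\le X^C, \tag{15}$$

where each $g_l$ has the form

$$g=\sum_{|k|_0\le t}b_ke_{\xi+k},\qquad\sum_k|b_k|^2\le1. \tag{16}$$

Such a function is $e_\xi$ times a function of order at most $t$. Maurey's lemma reduces the number of terms of $G^*$ to $X^C$, at the cost of an error $\varepsilon/4$. Now use (14) with $j=1$. ∎

*Proof of Theorem 1* For $g$ as in (16),

$$Sg=\sum_{|k|_0\le t}b_k\,\hat\kappa(\xi+k)\,e_{(1-4\tau)(\xi+k)},$$

where $\hat\kappa(\zeta)=\int\kappa(y)e^{i\zeta\cdot y}dy=\prod_j\hat\kappa_1(\zeta_j)$. We have $|\hat\kappa_1|\le1$. Parseval's identity gives

$$\sum_{\nu\in\mathbb Z}\big(1+(s+\nu)^2\big)|\hat\kappa_1(s+\nu)|^2\le C\tau^{-3},\qquad s\in\mathbb R.$$

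There are at most $(m+1)^t$ possible supports of $k$, and $(1+|\zeta|_1)^2\le(m+1)(1+\sum_j\zeta_j^2)$. By the Cauchy–Schwarz inequality,

$$B(Sg)^2\le\sum_{|k|_0\le t}(1+|\xi+k|_1)^2|\hat\kappa(\xi+k)|^2\le(m+1)^{t+2}(C\tau^{-3})^{t+1}.$$

So $SG^*$ is an absolutely convergent trigonometric series with

$$B(SG^*)\le K_1:=X^{C\log(mn/\varepsilon)}.$$

By (4) and (15), $\|S^2F-SG^*\|_q\le\varepsilon/4$. Apply Maurey's lemma to the unimodular multiples of $B(SG^*)\,e_\zeta/(1+|\zeta|_1)$. It gives a sum $T$ with at most $\lceil16K_1^2/\varepsilon^2\rceil$ terms, $B(T)\le K_1$ and $\|SG^*-T\|_2\le\varepsilon/4$. Inequality (14) with $j=2$ completes the proof. ∎

*Proof of Corollary 1* This step follows Barron [3]. Apply Theorem 1 with $\varepsilon/2$ and take real parts. Each nonconstant term is a multiple of $g(\theta\cdot x)$, where $|\theta|_1=1$ and $g(s)=\cos(|\xi|_1s+\alpha)$. For $|s|\le\pi$ and $\lambda>0$,

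$$\Big|g(s)-g(-\pi)-\int_{-\pi}^{\pi}g'(y)\,\phi(\lambda(s-y))\,dy\Big|\le\frac{|\xi|_1}\lambda\int_{\mathbb R}|\phi-\mathbf 1_{(0,\infty)}|.$$

Take $\lambda=CK/\varepsilon$. Then $\operatorname{Re}T$ is uniformly within $\varepsilon/4$ of a constant of size at most $K$ plus a signed mixture of neurons of total weight at most $2\pi K$. Maurey's lemma replaces the mixture by $CK^2/\varepsilon^2$ neurons with error $\varepsilon/4$. Enlarging $C$ in the definition of $K$ gives the assertion. ∎

*Proof of Corollary 2* We have $\|F\|_2\le2$. Apply Theorem 1 to $f/2$ and $F/2$ with $q=1$, $p=2$ and $\varepsilon=m^{-2A}/16$. By (3), we can choose $n\le m^C$ with $2E_n(f)_1\le m^{-2A}/8$. We obtain $T$ with $B(T)\le2K$ and $\|f-T\|_1\le\frac34\|f\|_2^2$. Since $|f|\le1$,

$$\|f\|_2^2\le\|f-T\|_1+|\langle T,f\rangle|\le\tfrac34\|f\|_2^2+2K\delta.$$

Thus $m^{-2A}/(8\delta)\le K\le(Nm)^{C\log m}$, which gives the stated bound. ∎

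## 5 Examples

**Example 1** *Real frequencies are necessary.* The function $f=e^{i(x_1+\dots+x_m)/2}$ belongs to $\mathcal R_1$. By (3), $E_n(f)_2$ is small for some $n$ polynomial in $m$. All its Fourier coefficients at integer frequencies have modulus at most $(2/\pi)^m$. If $T$ has integer frequencies and $\|f-T\|_1\le1/2$, then $|\langle T,f\rangle|\ge1/2$, so $B(T)\ge\frac12(\pi/2)^m$. Theorem 1 therefore fails for periodic $T$.

**Example 2** *A lower bound without restrictions on the weights.* Let $m$ be even, write $x=(y,z)$ with $y,z\in\mathbb R^{m/2}$, and let $f=\cos(y\cdot Uz)$ for an orthogonal matrix $U$. Plancherel's theorem gives $\sup_\xi|\langle f,e_\xi\rangle|\le(2\pi)^{-m/4}$ and $\|f\|_2^2\ge1/3$. By Corollary 2, for large $m$, every $F\in\mathcal R_N$ with $\|f-F\|_2\le1/6$ has $N\ge\exp(cm/\log m)$.

**Example 3** *An obstacle to a polynomial bound.* Let $m=t^2$, and let $\Delta$ be the determinant of the $t\times t$ matrix of variables, normalized so that $\|\Delta\|_2=1$. It lies in the invariant space spanned by the minors, whose dimension is $\binom{2t}t\le4^t$. Hypercontractivity gives $\|\Delta\|_4\le C^t$.

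Integrating one row at a time and using the inequalities of Bessel and Hadamard, we find $|\langle\Delta,e_\xi\rangle|\le(t!)^{-1/2}$ for every $\xi$. So $\|\Delta-T\|_2\le1/2$ forces $B(T)\ge\frac12\sqrt{t!}$. Hence $\mathcal D$ cannot be replaced by pure plane waves in Lemma 5 at polynomial cost.

Moreover, multilinearity gives $E_n(\Delta)_2\le Cm/\sqrt n$. A polynomial bound for $K$ in Theorem 1, with $p=4$ and $q=2$, would therefore imply that the determinant is not a sum of fewer than $t^{ct}$ ridge functions for large $t$. Even for powers of real linear forms, the lower bounds known to us are only exponential in $t$.

## 6 Conclusions

For bounded Lipschitz targets on the cube, and under the norm conditions of Theorem 1, three kinds of approximation are equivalent up to a quasi-polynomial change of size. They are approximation by arbitrary ridge sums, by sigmoidal networks with bounded weights, and by trigonometric sums of bounded Barron norm. In this sense little is lost by building a network from a trigonometric approximant, provided that its frequencies may be chosen freely.

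Three questions remain. The first is whether $K$ can be taken polynomial, and Example 3 shows what this would imply. The second is whether Theorem 1 holds for $p=q=2$ when $f$ is bounded. The third is whether it extends to other measures, such as the uniform measure on a general convex body.
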